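\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hbS}{\hat{\mathbf{S}}}
\newcommand{\ep}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Private Multi-Group Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private multi-group aggregation (PMGA), each of $n$ users has a value in $\{\pm1,\dots,\pm m\}$ and one of $k$ group labels. A server estimates the sum of every group from messages that keep the labels locally differentially private. The Query and Aggregate (Q\&A) scheme of Naim, D'Oliveira and El Rouayheb uses $\log(2m)$ bits per user and has relative mean square error $O(km^4/n)$. They left the best possible performance open.

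We give a scheme, Weighted Q\&A, together with converse bounds that allow adaptive queries and biased estimators. One bit per user already gives error $O(km^2/n)$. For every $k$, every privacy level and every known bound on the group means, we compute the optimal leading constant of the error. The result is exact for binary values, and for larger alphabets it is exact up to a factor that tends to one as $k$ grows. We also determine the optimal error up to universal constant factors for every message length. Finally, for many groups and unrestricted value distributions, we find the best accuracy under a total communication budget.
\end{abstract}

\begin{IEEEkeywords}
Local differential privacy, distributed aggregation, minimax estimation.
\end{IEEEkeywords}

\section{Introduction}

We study a server that needs one sum for each group of a population whose members do not want to say which group they are in. A hospital, for instance, may want the total response to a treatment for each of several diagnoses, without learning any patient's diagnosis. Naim, D'Oliveira and El Rouayheb \cite{NDE} formalized this task as Private Multi-Group Aggregation (PMGA).

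Their privacy requirement differs from ordinary local differential privacy (LDP) in two ways. Only the group is protected, and the randomness of the user's value counts toward the protection. The noise that a scheme needs therefore depends on what is known about the value distributions. We ask how accurate a scheme can be, given this knowledge and a limit on communication.

\subsection{Related Work}

Theorem 1 of \cite{NDE} analyzes the Query and Aggregate (Q\&A) scheme, which sends $\log(2m)$ bits and has error $O(km^4/n)$ at a fixed privacy level. That paper proves no converse, and it asks for the best performance at a given privacy level and total communication cost. Further mechanisms for group means appear in \cite{JK,Raab}. Requiring privacy over a class of distributions is the robust LDP of Lopuha\"a-Zwakenberg and Goseling \cite{LG}.

More is known under ordinary LDP. Chen, Kairouz and \"Ozg\"ur \cite{CKO} give order-optimal frequency estimation with limited communication. Wang et al.\ \cite{CoCo} give order-optimal aggregation of sparse signed vectors for $\ep\le1$. Exact constants are known for distribution estimation \cite{YB,Pan}, also with short messages \cite{NPL,NTL}, and for unbiased scalar means at high privacy \cite{PYL}. Group privacy for all value distributions implies ordinary $2\ep$-LDP, so in that case the known converses give the right order for bounded $\ep$. They do not give the constant, the order for large $\ep$, or the effect of side information.

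Several of our ingredients are borrowed. The one-bit case of our scheme combines public random signs \cite{BS} with randomized rounding \cite{DJW}. Cyclic shifts were used to shorten messages in \cite{NPL}. Without side information, the optimal channels turn out to be a signed form of subset selection \cite{YB} and a three-level channel of the kind found in \cite{LG} and in the Randomized Group scheme of \cite{NDE}. The encoder in Appendix~\ref{app:total} is essentially the CoCo mechanism of \cite{CoCo} at sparsity one. Rounding followed by randomized response \cite{Warner}, with its $e^{-2\ep/3}$ error for scalars, appears in \cite{Bhow}. Our converses use the van Trees inequality \cite{GL} in the manner of \cite{BCO,BHO}, and extreme-point arguments in the manner of \cite{KOV,NPL2}.

\subsection{Contributions}

We propose the Weighted Q\&A (WQ\&A) scheme, whose privacy level depends on the value distributions only through their means (Theorem~\ref{thm:scheme}). Our main result is a matching converse with an explicit constant, for every number of groups, privacy level and bound on the means (Theorem~\ref{thm:exact}). When the means are known to be small, the optimal scheme is strictly more accurate, for many groups, than every ordinary LDP scheme. At high privacy, the same constant is optimal for many groups under any convex symmetric side information (Corollary~\ref{cor:class}).

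We then find the order of the optimal error jointly in the number of groups, alphabet size, privacy level, mean bound and message length (Theorem~\ref{thm:order}). Theorem~\ref{thm:total} addresses the total communication question of \cite{NDE}.

\subsection{Paper Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:wqa} describes WQ\&A, and Section~\ref{sec:qr} describes a companion scheme for very low privacy. Section~\ref{sec:comp} compares WQ\&A with Q\&A and treats total communication. Section~\ref{sec:concl} lists what remains open. The appendices contain the proofs.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $t_+=\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and $e_g$ is the $g$th unit vector. For a privacy parameter $\ep>0$, we abbreviate
\[
r=e^\ep,\qquad c=r-1,\qquad \tau=\frac{r-1}{r+1}.
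\]

\section{Problem Formulation}
\label{sec:model}

User $i\in[n]$ has a group $G_i\in[k]$, with $k\ge2$, and a value $V_i\in\cV=\{\pm1,\dots,\pm m\}$. The pairs $(G_i,V_i)$ are i.i.d. Group $g$ has probability $\theta_g$, value distribution $p_g$ and mean $\mu_g$. With $X_i=V_ie_{G_i}$, the server wants the aggregate $\bS=\sum_iX_i$.

Each user is contacted once, in order. The query $Q_i$ is a function of the earlier answers and of a public seed that is independent of the data. The user draws an answer $A_i$ from a channel $W_{Q_i}(\cdot|G_i,V_i)$ using fresh randomness. The estimate $\hbS$ is any function of the seed and the answers. Our own schemes use queries that can be assigned offline. We use the three criteria of \cite{NDE}.

\textbf{(i) \emph{Communication:}} If every channel has at most $M\ge2$ outputs, the cost is $\log M$ bits per user. Queries are not charged. We write $M=\infty$ when any finite number of outputs is allowed.

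\textbf{(ii) \emph{Accuracy:}} The relative mean square error is $\Er=n^{-2}\E\|\hbS-\bS\|^2$.

\textbf{(iii) \emph{Privacy:}} We impose the condition of \cite{NDE} on all instances that are consistent with the designer's side information.

\begin{definition}
The privacy level of a scheme at $(p_1,\dots,p_k)$ is the least $\ep$ such that
\begin{equation}
\label{eq:priv}
\sum_vp_g(v)W_q(a|g,v)\le e^\ep\sum_vp_{g'}(v)W_q(a|g',v)
\end{equation}
for all $q$, $a$ and $g\ne g'$. For a class $\cP$ of distributions on $\cV$, a scheme or channel is $(\ep,\cP)$-private if \eqref{eq:priv} holds whenever $p_1,\dots,p_k\in\cP$.
\end{definition}

Our main class is $\cP_\beta$, the set of distributions with mean in $[-\beta m,\beta m]$, where $0<\beta\le1$. The case $\beta=1$ means no side information.

\begin{definition}
The optimal error constant is
\begin{equation}
\label{eq:alpha}
\alpha^*_M(\cP)=\liminf_{n\to\infty}\ \inf\ \sup_{\theta,\;p_1,\dots,p_k\in\cP}n\Er,
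\end{equation}
where the infimum is over $(\ep,\cP)$-private schemes with at most $M$ outputs. We write $\alpha_M^*$ for $\alpha^*_M(\cP_\beta)$.
\end{definition}

Thus our converses concern large $n$. Our achievability bounds hold for every $n$.

\section{Main Results}
\label{sec:main}

\textit{\textbf{Weighted Q\&A (WQ\&A) Scheme:}} The scheme is specified by a \emph{pattern} of length $L$. This is a list of \emph{slots} $(u_j,d_j)$, indexed modulo $L$, with $u_j>0$, $0\le d_j\le u_j$ and $d\ne0$. The \emph{cost} of the pattern is
\[
\kappa=\|u\|_1^2/\|d\|^2 .
\]

\begin{theorem}[WQ\&A Scheme]
\label{thm:scheme}
For every pattern and every PMGA instance, WQ\&A has the following properties.
\begin{enumerate}
\item Each user sends $\log(2L)$ bits.
\item Its privacy level $\ep_{\rm W}$ is given by
\[
e^{\ep_{\rm W}}=\max_{a,\;g\ne g'}\frac{u_{a-g}+d_{a-g}|\mu_g|/m}{u_{a-g'}-d_{a-g'}|\mu_{g'}|/m}.
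\]
\item It is unbiased, and $n\Er\le m^2\lceil k/L\rceil\kappa-\E[V_1^2]$, with equality when $L$ divides $k$.
\end{enumerate}
\end{theorem}

Call a pattern \emph{admissible} if
\begin{equation}
\label{eq:adm}
u_j+\beta d_j\le r(u_{j'}-\beta d_{j'})\qquad\text{for all }j\ne j',
\end{equation}
and \emph{regular} if this inequality also holds for $j=j'$. By Theorem~\ref{thm:scheme}, WQ\&A is $(\ep,\cP_\beta)$-private when its pattern is regular, or is admissible and has length $k$.

\textit{\textbf{Optimality:}} Let $\Gamma=\Gamma(k,\ep,\beta)$ be the least cost of an admissible pattern of length $k$.

\begin{theorem}[Optimal Constant]
\label{thm:exact}
The following hold for all $k\ge2$, $m\ge1$, $\ep>0$ and $\beta\in(0,1]$.
\begin{enumerate}
\item WQ\&A attains $n\Er=m^2\Gamma-\E[V_1^2]$ with $(\ep,\cP_\beta)$-privacy, and
\begin{equation}
\label{eq:sandwich}
m^2(\Gamma-1)\le\alpha^*_\infty\le\alpha^*_{2k}\le m^2\Gamma-1 .
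\end{equation}
The lower bound holds even if the supremum in \eqref{eq:alpha} is restricted to values $\pm m$ and to means in a fixed neighborhood of zero. On these instances WQ\&A meets it with equality.
\item If the target $\bS$ is replaced by $\E\bS$, the optimal constant for $M\ge2k$ is exactly $m^2\Gamma$.
\item For $\beta\le\tau$, put $b_1=1/(1-\beta)$ and $b_2=r/(1+\beta)$. Then
\begin{equation}
\label{eq:G1}
\Gamma=\min_{\substack{i,j\ge0\\1\le i+j\le k}}\frac{\big(k+i(b_1-1)+j(b_2-1)\big)^2}{ib_1^2+jb_2^2}.
\end{equation}
For $\beta\ge\tau$, put $s_0=\max\{1,r^2(1-\beta)/(1+\beta)\}$. Then
\begin{equation}
\label{eq:G2}
\Gamma=\beta^2\min_{\substack{s\in\{s_0,r\}\\0\le j\le k-1}}\frac{\big(r+s/r+2k-2+j(s-1)\big)^2}{(r-s/r)^2+j(s-1)^2}.
\end{equation}
Here $i$ and $j$ are integers.
\end{enumerate}
\end{theorem}

The two ends of \eqref{eq:sandwich} coincide for $m=1$. For every $m$ their ratio is at most $1+r/(k-1)$, by \eqref{eq:Glow} below. For many groups, the constant has four regimes, which meet at $(r,\beta)=(3,1/2)$.

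\begin{corollary}
\label{cor:large}
As $k\to\infty$, both $\Gamma/k$ and $\alpha_\infty^*/(km^2)$ tend to
\[
\gamma(\ep,\beta)=
\begin{cases}
\beta^2/\tau^2,&\beta\ge\tau,\ r\le3,\\[2pt]
8\beta^2/c,&\beta\ge\tau,\ r\ge3,\\[2pt]
4r(1-\beta^2)/\big(1+\beta+r(1-\beta)\big)^2,&\beta\le\min\{\tau,1/c\},\\[2pt]
4(1+\beta)(c-\beta)/r^2,&1/c\le\beta\le\tau.
\end{cases}
\]
Moreover, if $k\ge6$, $r\le3$ and $\beta\ge\tau$, then $\Gamma=k\beta^2/\tau^2$, and one bit per user attains $n\Er=m^2\Gamma-\E[V_1^2]$.
\end{corollary}

The next corollary covers other side information. It includes the bounds $c_{\min}\le p_g(v)\le c_{\max}$ of \cite[Remark 1]{NDE}, with $c_{\min}<\frac1{2m}<c_{\max}$.

\begin{corollary}
\label{cor:class}
Let $\cP$ be closed, convex and invariant under $v\mapsto-v$, with largest mean $\beta m>0$. If $\tau\le\beta$, then $\alpha_\infty^*(\cP)/(km^2)\to\gamma(\ep,\beta)$ as $k\to\infty$. If $\tau>\beta$ and $\cP$ contains a neighborhood of the uniform distribution, all limit points lie between $\gamma(\ep,\beta)/8$ and $\gamma(\ep,\beta)$.
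\end{corollary}

\textit{\textbf{All Message Lengths:}} Together with the scheme of Section~\ref{sec:qr}, WQ\&A is order-optimal throughout the parameter range.

\begin{theorem}
\label{thm:order}
Put $x=km^3/r$ and $y=2km/M$. For all $k,m,\ep,\beta$ and $2\le M\le\infty$, the ratio of $\alpha_M^*$ to
\[
\Phi=\underbrace{\frac{km^2}{r}\Big(1+\frac{\beta^2}{\tau^2}\Big)}_{\Phi_1}+\underbrace{\min\{x,x^{2/3}\}}_{\Phi_2}+\underbrace{(y-1)_+\min\{y,m\}}_{\Phi_3}
\]
lies between two positive universal constants.
\end{theorem}

For example, take $\beta=1$ and $M=\infty$. The order is $km^2/\ep^2$ for $\ep\le1$. It is then $km^2e^{-\ep}$ until $e^\ep=k$, then $m^2(ke^{-\ep})^{2/3}$ until $e^\ep=km^3$, and finally $km^3e^{-\ep}$.

Theorem~\ref{thm:scheme} is proved in Appendix~\ref{app:scheme}, Theorem~\ref{thm:exact} and its corollaries in Appendix~\ref{app:exact}, and Theorem~\ref{thm:order} in Appendix~\ref{app:order}.

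\section{The Weighted Query and Aggregate (WQ\&A) Scheme}
\label{sec:wqa}

\subsection{1-bit Example: A pattern with one slot}

Take $L=1$ and $(u,d)=(1,\rho)$, with $0<\rho\le1$. The query is a uniformly random vector $q\in\{\pm1\}^k$. A user with group $g$ and value $v$ sends a sign $z$ whose mean is $\rho q_gv/m$. The server adds $(m/\rho)zq$ to its estimate. For $m=1$ this is the Q\&A scheme.

\subsubsection*{\textbf{Accuracy}}
The added vector has mean $ve_g$ and squared norm $km^2/\rho^2$. Hence $n\Er=km^2/\rho^2-\E[V_1^2]$.

\subsubsection*{\textbf{Privacy}}
Given the group and the query, each sign has probability $(1\pm\rho\mu_g/m)/2$. The choice $\rho=\min\{1,\tau/\beta\}$ is therefore $(\ep,\cP_\beta)$-private, and it gives
\begin{equation}
\label{eq:onebit}
n\Er=km^2\max\{1,\beta^2/\tau^2\}-\E[V_1^2].
\end{equation}
When $\tau>\beta$, part of the privacy budget is unused. The general scheme spends it on a noisy hint about the group.

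\subsection{The General WQ\&A Scheme}

\begin{enumerate}
\item \textbf{Queries:} Each user receives an independent uniform vector $q\in\{\pm1\}^k$.
\item \textbf{User's Answer:} A user with group $g$ and value $v$ sends $(a,z)\in\mathbb Z_L\times\{\pm1\}$ with probability
\begin{equation}
\label{eq:chan}
W_q(a,z|g,v)=\frac{u_{a-g}+zq_gd_{a-g}v/m}{2\|u\|_1}.
\end{equation}
\item \textbf{Server's Estimation:} The server maps this answer to the vector $\hat X$ with coordinates
\begin{equation}
\label{eq:dec}
\hat X(g')=\frac{m\|u\|_1}{\|d\|^2}\,zq_{g'}d_{a-g'},\qquad g'\in[k],
\end{equation}
and outputs $\hbS=\sum_i\hat X_i$.
\end{enumerate}

\begin{example}
\label{ex}
Let $r=4$ and $\beta=1/7$, and let $4$ divide $k$. The pattern $u=d=(3,1,1,1)$ is regular, because $3\cdot\frac87=4\cdot\frac67$. It uses three bits and has cost $3$, so $n\Er=\frac34km^2-\E[V_1^2]$. This matches $\gamma(\ln4,1/7)=3/4$.
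\end{example}

\begin{remark}[The choice of pattern]
A minimizer of \eqref{eq:G1} corresponds to $i$ slots $(b_1,b_1)$, $j$ slots $(b_2,b_2)$, and $(1,0)$ elsewhere. For \eqref{eq:G2}, use the coordinates $(u+\beta d,u-\beta d)$. There is then one slot $(r,s/r)$, $j$ slots $(s,1)$, and $(1,1)$ elsewhere. The proof of Corollary~\ref{cor:large} also shows that regular patterns whose length does not depend on $k$, $m$ or $n$ bring $\kappa/L$ arbitrarily close to $\gamma$.
\end{remark}

\section{The Quantized Response (QR) Scheme}
\label{sec:qr}

WQ\&A in effect rounds each value to $\pm m$. This rounding dominates the error when both $r$ and $M$ are much larger than $k$, so in that range we round more finely.

In the QR scheme, each user's query is an independent random codebook of $N$ vectors, each of squared norm at most $2m^2$. The user rounds $X$ to a codeword $\tilde X$ in such a way that, on average over the codebook and the rounding,
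\[
\E[\tilde X|X]=X,\qquad \E\big[\|\tilde X-X\|^2\,\big|\,X\big]\le D.
\]
With probability $\nu=c/(N+c)$ the user reports $\tilde X$, and otherwise reports a uniformly random codeword. If $Y$ is the report and $\bar Y$ is the average of the codebook, the server adds $(Y-(1-\nu)\bar Y)/\nu$ to its estimate.

\begin{lemma}
\label{lem:qr}
QR uses $\log N$ bits, is $(\ep,\cP_1)$-private and unbiased, and has $n\Er\le D+8m^2N(N+c)/c^2$.
\end{lemma}

\begin{proof}
Given $\tilde X$, every report has probability $r/(N+c)$ or $1/(N+c)$, which proves privacy. Given $\tilde X$ and the codebook, the decoded vector has mean $\tilde X$. Its total variance is at most $\nu^{-2}\E\|Y-\tilde X\|^2\le8m^2(1-\nu)/\nu^2$. Adding the rounding variance and summing over the independent users gives the bound.
\end{proof}

\section{Comparison of the Q\&A and WQ\&A Schemes}
\label{sec:comp}

For the Q\&A parameter $\lambda$, put $\rho=1-2m\lambda/(2m-1)$ and $\mathring p_g=\rho p_g+(1-\rho)/(2m)$. Let $\sigma^2=(m+1)(2m+1)/6$. In this notation, \cite[Theorem 1]{NDE} reads
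\[
e^{\ep_{\rm QA}}=\max_{g\ne g',\,v,v'}\frac{\mathring p_g(v)}{\mathring p_{g'}(v')},\qquad
n\Er_{\rm QA}=\frac{1-\rho}{\rho}\E[V_1^2]+\sigma^2\frac{k-\rho}{\rho^2}.
\]

Without side information, Q\&A needs $\rho\le c/(2m+c)$. Its best error satisfies $n\Er_{\rm QA}/k\to\sigma^2(2m+c)^2/c^2$ as $k\to\infty$. At $\ep=1$, the one-bit scheme is then about $13$ times more accurate for $m=10$, and about $1000$ times more accurate for $m=100$. With the same $\log(2m)$ bits as Q\&A, take one slot $(\frac{r+1}2,\frac c2)$ and $m-1$ slots $(1,0)$. This gains a factor $\sigma^2/m>m/3$ at every $\ep$.

With side information there is a gain even for $m=1$. In Example~\ref{ex}, the limit of $n\Er/k$ is $3/4$ for WQ\&A and at least $1$ for Q\&A. For any ordinary LDP scheme its worst case is at least $8/3$, by Theorem~\ref{thm:exact} with $\beta=1$.

We can also compare the schemes on a single instance. We have $1\pm\rho\mu_g/m=\sum_v(1\pm v/m)\mathring p_g(v)$, with nonnegative weights that sum to $2m$. Hence, for the same $\rho$, the one-bit scheme has $\ep_{\rm W}\le\ep_{\rm QA}$ on every instance. Its error is at most $3k/(k-1)$ times that of Q\&A, because $\sigma^2\ge m^2/3$. Some loss does occur when $m>1$, $\ep$ is small, and the $p_g$ are known to be so nearly uniform that Q\&A can use $\lambda=0$.

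Now fix a total budget of $B$ bits, as in \cite{NDE}. The server can hear from $n=B/\log M$ users, so the best coefficient of $1/B$ in the error is
\[
C^*=\inf_{2\le M<\infty}\alpha_M^*\log M .
\]

\begin{theorem}
\label{thm:total}
Let $\gamma_M=2(M+c)^2/(Mc^2)$, and let $k\to\infty$ with the other parameters fixed.
\begin{enumerate}
\item If $\beta\ge\tau$ and $2\le M\le c$, then $\alpha_M^*/(km^2)\to\beta^2\gamma_M$.
\item If $\beta\ge\tau$, and in particular for every $\ep$ when $\beta=1$, then
\[
C^*/(km^2)\to\beta^2\min_{M\ge2}\gamma_M\log M .
\]
\item If $\ep\le\ln7$, then $C^*/(km^2)\to\max\{1,\beta^2/\tau^2\}$ for every $\beta$. Thus one bit per user is an asymptotically optimal use of the budget.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:total}.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Under a bound on the group means, we have found the order of the optimal PMGA error for all parameters. With $\log(2k)$ or more bits, we have found its leading constant for binary values and for many groups.

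Some constants remain open. For $m>1$ and finite $k$, \eqref{eq:sandwich} leaves an additive gap of $m^2-1$. Theorem~\ref{thm:total} does not give the constant for every message length, nor the total communication constant when $\beta<\tau$ and $\ep>\ln7$. For general classes with $\beta<\tau$, Corollary~\ref{cor:class} leaves a factor of $8$.

\appendices

\section{The WQ\&A Scheme: Proof of Theorem~\ref{thm:scheme}}
\label{app:scheme}

\textbf{1) Communication:} The numbers in \eqref{eq:chan} are nonnegative and sum to one over the $2L$ answers.

\textbf{2) Privacy:} Averaging \eqref{eq:chan} over $p_g$ replaces $v$ by $\mu_g$. For $g\ne g'$, the pair $(zq_g,zq_{g'})$ takes all four values. Maximizing the ratio over them gives the stated level.

\textbf{3) Accuracy:} By \eqref{eq:chan} and \eqref{eq:dec},
\[
\E[\hat X(g')\mid g,v,q]=vq_gq_{g'}\frac{\sum_ad_{a-g}d_{a-g'}}{\|d\|^2}.
\]
This equals $v$ if $g'=g$, and it averages to zero over $q$ otherwise. So $\E[\hat X|X]=X$, and independence of the users gives $n\Er=\E\|\hat X\|^2-\E[V_1^2]$. Each residue modulo $L$ occurs at most $\lceil k/L\rceil$ times in $[k]$. Therefore $\|\hat X\|^2\le m^2\lceil k/L\rceil\kappa$, with equality when $L$ divides $k$. \hfill$\square$

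\section{Optimality: Proofs of Theorem~\ref{thm:exact} and Its Corollaries}
\label{app:exact}

\subsection{A Fisher information bound}

Let $p_0$ be a symmetric distribution on $\cV$. Let $f$ be an odd function with $|f|\le1$ and $\omega=\sum_vp_0(v)f(v)v>0$. For a channel $W$, define
\[
u_{ag}=\sum_vp_0(v)W(a|g,v),\qquad d_{ag}=\sum_vp_0(v)f(v)W(a|g,v),\qquad
T(W)=\sum_a\frac{\sum_gd_{ag}^2}{k\sum_gu_{ag}},
\]
with $0/0=0$. Note that $|d_{ag}|\le u_{ag}$ and $\sum_au_{ag}=1$. By the \emph{two-point choice} we mean $p_0$ uniform on $\{\pm m\}$ and $f(v)=v/m$.

\begin{lemma}
\label{lem:fisher}
Suppose that $p_0(1+tf)\in\cP$ for all small $|t|$, and that $T(W)\le T$ for every $(\ep,\cP)$-private channel with at most $M$ outputs. Then:
\begin{enumerate}
\item[(a)] the optimal constant for estimating $\E\bS$ is at least $\omega^2/T$;
\item[(b)] $\sqrt{\alpha_M^*(\cP)}\ge\omega/\sqrt T-m$;
\item[(c)] for the two-point choice, $\alpha_M^*(\cP)\ge m^2(1/T-1)$.
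\end{enumerate}
\end{lemma}

\begin{proof}
By clipping, we may assume $\hbS\in[-nm,nm]^k$. Let $\theta$ be uniform and let $p_g=p_0(1+t_gf)$. Draw the $t_g$ independently from the density $\varphi(t)=\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, for a small $\delta>0$. The prior score $\eta$, with $\eta_g=\varphi'(t_g)/\varphi(t_g)$, has $\E\|\eta\|^2=k\pi^2/\delta^2$. Also $\E[\bS|t]=n\omega t/k$.

Given $t$, the seed and the earlier answers, the next answer has distribution
\[
P_t(a)=\frac1k\sum_g(u_{ag}+t_gd_{ag})\ge\frac{1-\delta}k\sum_gu_{ag}.
\]
Its score $\nabla_t\ln P_t$ has mean zero and expected squared norm at most $T/(1-\delta)$. The score $\zeta$ of all the answers is the sum of these martingale differences. Hence $\E[\zeta|t]=0$ and $\E\|\zeta\|^2\le nT/(1-\delta)$.

For a fixed seed there are finitely many transcripts, and $\varphi(\pm\delta)=0$. Integration by parts in each $t_g$ therefore gives $\E\langle\hbS-n\omega t/k,\zeta+\eta\rangle=n\omega$. By the Cauchy--Schwarz inequality,
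\begin{equation}
\label{eq:vt}
\frac1n\E\|\hbS-n\omega t/k\|^2\ge\frac{\omega^2}{T/(1-\delta)+k\pi^2/(n\delta^2)}.
\end{equation}
Letting $n\to\infty$ and then $\delta\to0$ proves (a). Put $\mathbf Z=\hbS-\bS$ and $\mathbf C=\bS-n\omega t/k$. Since $\E\|\mathbf C\|^2\le nm^2$, the triangle inequality gives (b).

For (c), rescale the values to $\pm1$, so that $\omega=1$ and $\E\|\mathbf C\|^2\le n$. The score of the users' data is
\[
\xi=\sum_i\frac{X_i}{1+t_{G_i}V_i}.
\]
The vector $\mathbf Z$ is a function of the data and the transcript, and the law of the transcript given the data does not involve $t$. Integration by parts now gives $\E\langle\mathbf Z,\xi+\eta\rangle=0$.

Given $t$, the vector $\xi-\mathbf C$ is the centered version of $\xi-\bS$. The latter is a sum of $n$ independent vectors of norm at most $\delta/(1-\delta)$. Hence
\[
\frac1n\E\|\xi+\eta-\mathbf C\|^2\le\Delta_n^2:=\frac{\delta^2}{(1-\delta)^2}+\frac{k\pi^2}{n\delta^2}.
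\]
Write $\E\|\mathbf Z\|^2=n\alpha$. Then $|\E\langle\mathbf Z,\mathbf C\rangle|\le n\Delta_n\sqrt\alpha$, so the left side of \eqref{eq:vt} is at most $\alpha+2\Delta_n\sqrt\alpha+1$. Moreover, $\alpha$ is at most the worst-case value of $n\Er$. Let $n\to\infty$, then let $\delta\to0$, and undo the rescaling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{Parts 1 and 2.} Achievability follows from Theorem~\ref{thm:scheme} with $L=k$, where $\|\hat X\|^2=m^2\Gamma$.

For the converse, take the two-point choice. Both $p_0(1+\beta f)$ and $p_0(1-\beta f)$ lie in $\cP_\beta$, and they can be assigned to different groups independently. So \eqref{eq:priv} gives
\begin{equation}
\label{eq:col}
u_{ag}+\beta|d_{ag}|\le r(u_{ag'}-\beta|d_{ag'}|)\qquad(g\ne g').
\end{equation}
For each $a$, either all the $d_{ag}$ vanish or $(u_{ag},|d_{ag}|)_{g\in[k]}$ is an admissible pattern. Thus
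\[
T(W)\le\sum_a\frac{\sum_gu_{ag}}{k\Gamma}=\frac1\Gamma .
\]
Now apply parts (c) and (a) of Lemma~\ref{lem:fisher}. Their proof uses only values $\pm m$ and means of size at most $\delta m$.

\emph{Part 3.} Put $h_j=u_j+\beta d_j$ and $l_j=u_j-\beta d_j$. Admissibility makes every $l_j$ positive. The function $\kappa^{-1/2}=\|d\|/\|u\|_1$ is a convex function divided by a positive linear one. It is therefore quasi-convex, and on a polytope it attains its maximum at a vertex.

Scale a regular pattern so that $\min_jl_j=1$. Its slots then lie in the polygon
\[
K=\{(u,d):0\le d\le u,\ u-\beta d\ge1,\ u+\beta d\le r\}.
\]
Conversely, every pattern with slots in $K$ is regular. The vertices of $K$ are $(1,0)$ and $(r,0)$, together with
\[
(b_1,b_1)\text{ and }(b_2,b_2)\quad\text{if }\beta\le\tau,\qquad\qquad\Big(\frac{r+1}2,\frac c{2\beta}\Big)\quad\text{if }\beta\ge\tau .
\]
Some optimal regular pattern uses only vertices. It does not use $(r,0)$, since replacing that slot by $(1,0)$ lowers the cost.

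If $\beta\le\tau$, then $d_j\le u_j$ implies $h_j\le rl_j$. Every admissible pattern is then regular, and \eqref{eq:G1} follows.

Let $\beta\ge\tau$. In the new coordinates,
\[
\kappa=\beta^2\frac{\big(\sum_j(h_j+l_j)\big)^2}{\sum_j(h_j-l_j)^2}.
\]
The regular candidates give the terms of \eqref{eq:G2} with $s=r$. In an admissible pattern that is not regular, some slot, say the first, has $h_1>rl_1$. Scale so that $(h_1,l_1)=(r,s/r)$, where $s<r$. Then \eqref{eq:adm} and $d_1\le u_1$ imply
\begin{equation}
\label{eq:irr}
1\le l_j\le h_j\le s\quad(j\ge2),\qquad s_0\le s\le r .
\end{equation}
Conversely, every choice satisfying \eqref{eq:irr} is an admissible pattern, and its slots $2,\dots,k$ lie in $K$.

For fixed $s$, quasi-convexity lets us take $(h_j,l_j)\in\{(1,1),(s,1),(s,s)\}$ for $j\ge2$. Replacing $(s,s)$ by $(1,1)$ does not raise the cost. The resulting pattern is affine in $s$, so we may also take $s\in\{s_0,r\}$. This gives \eqref{eq:G2}. \hfill$\square$

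\subsection{Proof of Corollary~\ref{cor:large}}

Let $\gamma$ be the minimum of $\bar u^2/\overline{d^2}$ over probability distributions on the vertices of $K$ other than $(r,0)$, where bars denote means. By the vertex argument, a regular pattern of length $L$ has cost at least $L\gamma$. Rounding an optimal distribution to multiples of $1/L$ gives regular patterns with $\kappa/L\to\gamma$. A pattern of the form \eqref{eq:irr} has $k-1$ slots in $K$ and $d_1\le r$, so
\[
\frac1\kappa\le\frac1{(k-1)\gamma}+\frac{r^2}{(k-1)^2}.
\]
Hence $\Gamma/k\to\gamma$, and \eqref{eq:sandwich} gives the same limit for $\alpha_\infty^*/(km^2)$. It remains to compute $\gamma$.

For $\beta\ge\tau$, put mass $w$ on the vertex with $d>0$. The ratio is $\beta^2(2+wc)^2/(wc^2)$, which is least at $w=\min\{1,2/c\}$. This gives the first two cases.

For $\beta\le\tau$, suppose that $d^2\le Pu-R$ at the three vertices, with $P,R>0$. Then
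\[
\overline{d^2}\le P\bar u-R\le P^2\bar u^2/(4R).
\]
So $\gamma=4R/P^2$, provided some distribution on the vertices where equality holds has $\bar u=2R/P$. Note that $\beta\le1/c$ is equivalent to $b_1+b_2\ge b_1b_2$.
\begin{itemize}
\item If $\beta\le1/c$, take $P=b_1+b_2$ and $R=b_1b_2$. The inequality holds at $(1,0)$ and is tight at the other two vertices. Also $2R/P\in[b_1,b_2]$. Thus $\gamma=4b_1b_2/(b_1+b_2)^2$.
\item If $\beta\ge1/c$, take $P=R=b_2^2/(b_2-1)$. The inequality is tight at $(1,0)$ and $(b_2,b_2)$. At $(b_1,b_1)$ it reads $(b_2-b_1)(b_1+b_2-b_1b_2)\le0$, which holds. Since $2/b_2\le1/b_1+1/b_2\le1$, we have $2R/P=2\in[1,b_2]$. Thus $\gamma=4(b_2-1)/b_2^2$.
\end{itemize}
Substituting for $b_1$ and $b_2$ gives the last two cases.

Finally, let $k\ge6$, $r\le3$ and $\beta\ge\tau$. If $(u,d)$ is admissible for $\beta$, then $(u,\beta d)$ is admissible for $1$. Hence $\Gamma(k,\ep,\beta)\ge\beta^2\Gamma(k,\ep,1)$. Consider \eqref{eq:G2} at $\beta=1$. The terms with $s=r$ equal $(2k+ic)^2/(ic^2)$, with $i=j+1$. Since $c\le2$, the least of them is $k/\tau^2$, at $i=k$. The terms with $s=1$ equal
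\[
\frac1{\tau^2}\Big(1+\frac{2k-4}{r+2+1/r}\Big)^2\ge\frac1{\tau^2}\Big(\frac{3k+2}8\Big)^2\ge\frac k{\tau^2}.
\]
So $\Gamma\ge k\beta^2/\tau^2$. The pattern with $k$ slots $(1,\tau/\beta)$ has exactly this cost, and \eqref{eq:onebit} gives the same error with one bit. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:class}}

The upper bounds follow from $\cP\subseteq\cP_\beta$.

For the first lower bound, let $p^+\in\cP$ have mean $\beta m$, and let $p^-$ be its reflection. Take $p_0=(p^++p^-)/2$ and $f=(p^+-p^-)/(2p_0)$, with $f=0$ where $p_0=0$. Then $\omega=\beta m$. Privacy at $p^\pm$ gives \eqref{eq:col} with $1$ in place of $\beta$, so $T(W)\le1/\Gamma(k,\ep,1)$. Lemma~\ref{lem:fisher}(b) gives the lower limit $\beta^2\gamma(\ep,1)$. This equals $\gamma(\ep,\beta)$ when $\beta\ge\tau$.

For the second, take $p_0$ uniform and $f=\operatorname{sign}$, so that $\omega\ge m/2$. Numbers $u\in[1,r]$ satisfy $u^2\le(r+1)u-r$, and hence Kantorovich's inequality
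\begin{equation}
\label{eq:kant}
(1-\tau^2)\,\overline{u^2}\le\bar u^2 .
\end{equation}
Since $|d_{ag}|\le u_{ag}\le ru_{ag'}$, we get $T(W)\le1/(k(1-\tau^2))$. The lower limit is therefore at least $(1-\tau^2)/4$. Finally, $\gamma$ is nondecreasing in $\beta$ by \eqref{eq:adm}, and Corollary~\ref{cor:large} gives $\gamma(\ep,\tau)\le2(1-\tau^2)$. \hfill$\square$

\section{All Message Lengths: Proof of Theorem~\ref{thm:order}}
\label{app:order}

\subsection{Achievability}

If $r<2$, then \eqref{eq:onebit} is at most $2\Phi_1$. If $r\ge2$, let $L=\min\{\lfloor M/2\rfloor,\lfloor r\rfloor\}$. Take one slot $(\frac{r+1}2,\frac c2)$ and $L-1$ slots $(1,0)$. This pattern is regular and has cost $(2L+c)^2/c^2\le25$. By Theorem~\ref{thm:scheme},
\[
n\Er\le25m^2(1+2k/r+3k/M)=O(m^2+\Phi_1+my).
\]
We have $my\le2\Phi_3$ if $y\ge\max\{m,2\}$, and $my\le2m^2$ otherwise. So $n\Er=O(m^2+\Phi)$, which suffices when $\Phi\ge m^2/8$.

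Assume now that $\Phi<m^2/8$. Then $r>8k$ and $x^{1/3}<m/2$. Also $y<m$ if $m\ge2$, and $y<9/8$ if $m=1$. We use QR with $N\le\min\{M,3r\}$, for which Lemma~\ref{lem:qr} gives $n\Er\le D+O(m^2N/r)$. Put $t=\max\{y,x^{1/3}\}$.

\emph{Case $t\ge9/8$.} Here $m\ge2$ and $t<m$. Round the value without bias to its two neighbors in a uniform grid of $J=\lfloor2m/t\rfloor\ge2$ points from $-m$ to $m$, and keep the group. Then $N=kJ\le2km/t$. This is at most $M$, and at most $2k^{2/3}r^{1/3}\le r$. Since $J-1\ge2m/(3t)$,
\[
D\le\frac{m^2}{(J-1)^2}\le\frac94t^2\le\frac94(\Phi_2+9\Phi_3),\qquad\frac{m^2N}r\le\frac{2x}t\le2\Phi_2 .
\]

\emph{Case $t<9/8$.} Here $x<3/2$. Any $N\le2km$ therefore satisfies $N\le3r$ and $m^2N/r\le2x=O(\Phi_2)$. If $y\le1$, use all $2km$ vectors $ve_g$, with $D=0$. Otherwise we must save $\Delta=2km-M$ codewords, where
\[
\Delta/(km)=2(1-1/y)\le\min\{2/9,\,2\Phi_3\}.
\]
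\begin{itemize}
\item If $m\ge2$, mark the values in positions $2,4,\dots,2m-2$ of the ordered set $\cV$. Delete a uniformly random set of $\Delta$ of the $k(m-1)\ge km/2$ marked vectors. A deleted value is rounded without bias to its two neighbors, with variance at most $2$. Thus $D\le4\Delta/(km)$.
\item If $m=1$, choose $\Delta$ disjoint pairs of groups uniformly at random. A pair $\{g,g'\}$ shares the two codewords $\pm(e_g+se_{g'})$, where $s$ is a uniform sign. A user in the pair picks the codeword that is correct in the user's own coordinate. This is unbiased, with $D=2\Delta/k$.
\end{itemize}
In both cases $N\le M$ and $D=O(\Phi_3)$.

\subsection{Converse}

It suffices to bound $\alpha_M^*$ below by a constant multiple of each term.

\emph{The term $\Phi_1$.} In an admissible pattern of length $k$, for $j\ne j'$,
\[
u_j\le u_j+\beta d_j\le ru_{j'}\le r^2(u_j-\beta d_j).
\]
Hence $\beta d_j\le\frac{r^2-1}{r^2+1}u_j\le2\tau u_j$. Also $\|u\|_1^2-\|d\|^2\ge\sum_{j\ne j'}u_ju_{j'}\ge\frac{k-1}r\|u\|^2$. Therefore
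\begin{equation}
\label{eq:Glow}
\Gamma-1\ge\frac{k-1}r\max\Big\{1,\frac{\beta^2}{4\tau^2}\Big\},
\end{equation}
and \eqref{eq:sandwich} gives $\alpha_M^*\ge\Phi_1/10$.

\emph{Posterior variances.} Fix an instance. Given the seed and the answers, the likelihood factors over the users. The $X_i$ are thus conditionally independent, with posteriors $w_i(g,v)\propto\theta_gp_g(v)W_{Q_i}(A_i|g,v)$. Every estimator satisfies
\[
\E\|\hbS-\bS\|^2\ge\sum_i\E\Var(w_i),
\]
where $\Var(w)=\frac12\E\|X-X'\|^2$ for independent $X,X'\sim w$. If the instance is uniform on $N$ points, then
\begin{equation}
\label{eq:atom}
\E\max w_i=\frac1N\E\sum_a\max_{g,v}W_{Q_i}(a|g,v)\le\frac MN,
\end{equation}
where the maximum is over those points.

Let $\Omega$ be the set of points $ve_g$ with $|v|>m/2$. It has $m'=\lceil m/2\rceil$ points on each half-axis, and its uniform instance has zero means. We claim that a distribution $w$ on $\Omega$ with all atoms at most $h\le1/4$ satisfies
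\begin{equation}
\label{eq:spread}
\Var(w)\ge2^{-8}\min\{m^2,h^{-2}\}.
\end{equation}
To see this, put $R=\min\{m',\lfloor1/(4h)\rfloor\}$. Points of $\Omega$ on different half-axes are at least $m'$ apart. So at most $2R-1$ points lie at distance less than $R$ from a given point. Hence $\Pr(\|X-X'\|\ge R)\ge1/2$ and $\Var(w)\ge R^2/4$, which proves \eqref{eq:spread}.

\emph{The term $\Phi_2$.} Take the uniform instance on $\Omega$, and let $w$ be any posterior. The uniform distribution on $\{\pm v\}$ lies in $\cP_\beta$ for every $v$. So, on $\Omega$, privacy gives
\begin{equation}
\label{eq:pair}
w(g,v)\le r\big(w(g',v')+w(g',-v')\big)\qquad(g\ne g').
\end{equation}
Let $g$ be the heaviest group under $w$, with mass $1-\delta$. Let $h$ be the largest atom of $w$ conditioned on $g$. Two independent draws lie in different groups with probability at least $\delta$, and their squared distance is then at least $m^2/2$. Thus $\Var(w)\ge m^2\delta/4$, which is at least $m^2/8$ if $\delta\ge1/2$.

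Suppose $\delta<1/2$. Summing \eqref{eq:pair} over $g'\ne g$ and positive $v'$ gives $\delta\ge(k-1)m'h/(2r)\ge kmh/(8r)$. So $\Var(w)\ge xh/32$. If $h\ge\frac14\min\{1,x^{-1/3}\}$, this is at least $\Phi_2/128$. Otherwise, \eqref{eq:spread} for the conditional distribution and the law of total variance give $\Var(w)\ge2^{-9}\min\{m^2,x^{2/3}\}$.

In all cases, $\alpha_M^*\ge2^{-9}\min\{m^2,\Phi_2\}$. If $\Phi_2>m^2$, then $k>r$ and $\Phi_2\le m^2(k/r)^{2/3}\le\Phi_1$, so the bound for $\Phi_1$ applies.

\emph{The term $\Phi_3$.} For the two-point choice, $|d_{ag}|\le\min\{u_{ag},1/2\}$, so $T(W)\le M/(2k)$. Lemma~\ref{lem:fisher}(c) gives
\begin{equation}
\label{eq:comm}
\alpha_M^*\ge m^2(2k/M-1)=my-m^2 .
\end{equation}
Three cases cover all $y>1$.
\begin{itemize}
\item If $y\ge2m$, then \eqref{eq:comm} is at least $\Phi_3/2$.
\item If $1<y\le16$, take the uniform instance on all $2km$ points. They are at least $1$ apart, so $\Var(w)\ge(1-\max w)/2$. By \eqref{eq:atom}, $\alpha_M^*\ge(y-1)/(2y)\ge\Phi_3/512$.
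\item If $16<y<2m$, take the uniform instance on $\Omega$. By \eqref{eq:atom} and Markov's inequality, $\max w\le4/y$ with probability at least $1/2$. Then \eqref{eq:spread} gives $\alpha_M^*\ge2^{-13}y^2\ge2^{-13}\Phi_3$. \hfill$\square$
\end{itemize}

\section{Total Communication: Proof of Theorem~\ref{thm:total}}
\label{app:total}

\emph{Achievability for $\beta\ge\tau$ and any $M\ge2$.} The query assigns to each group $g$ an independent uniform ordered pair of distinct symbols of $[M]$. Let $\chi_g$ equal $1$ at the first symbol, $-1$ at the second, and $0$ elsewhere. The user sends $a$ with probability
\[
\frac1{M+c}\Big(1+\frac c2|\chi_g(a)|+\frac{cv}{2\beta m}\chi_g(a)\Big).
\]
These numbers sum to one, and they are nonnegative because $\beta\ge\tau$. Their averages over any $p_g\in\cP_\beta$ lie between $1/(M+c)$ and $r/(M+c)$, which proves privacy.

The server decodes $\hat X(g')=\beta m(M+c)\chi_{g'}(A)/c$. This has mean $v$ for $g'=g$. For $g'\ne g$, the variable $\chi_{g'}(A)$ has mean zero and second moment $2/M$. Hence
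\begin{equation}
\label{eq:ach}
n\Er\le\frac{\beta^2m^2(M+c)^2}{c^2}\Big(1+\frac{2(k-1)}M\Big)=km^2\big(\beta^2\gamma_M+o(1)\big).
\end{equation}

\emph{Converse for part 1.} Take the two-point choice and $k>M$. The vectors $w_g^\pm(a)=u_{ag}\pm\beta d_{ag}$ are probability distributions on the answers. Call $g$ \emph{exceptional} at $a$ if one of $w_g^\pm(a)$ exceeds $r$ times the other. By \eqref{eq:col}, the larger of the two then strictly exceeds every $w_{g'}^\pm(a)$ with $g'\ne g$. So each answer has at most one exceptional group, and there are at most $M$ such groups in all.

Since $\sum_{g'}u_{ag'}\ge ku_{ag}/r$, any one group contributes at most $r/k$ to $kT(W)$. With bars denoting averages over the groups that are never exceptional,
\begin{equation}
\label{eq:split}
kT(W)\le\frac{Mr}k+\sum_a\frac{\overline{d_a^2}}{\bar u_a}.
\end{equation}
From now on we consider only those groups. Put
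\[
\ell_a=\min_{g,\pm}w_g^\pm(a),\qquad F=1-\sum_a\ell_a,\qquad h_a=\min\{F,c\ell_a\},\qquad z_a=\bar u_a-\ell_a .
\]
If $F=0$, the sum in \eqref{eq:split} vanishes, so assume $F>0$. We have $\sum_az_a=F$. Each excess $w_g^\pm(a)-\ell_a$ lies in $[0,h_a]$, by privacy and because the excesses of one distribution sum to $F$.

Numbers $s,s'\in[0,h]$ satisfy $(s-s')^2\le h(s+s')$. Therefore $\beta^2\overline{d_a^2}\le h_az_a/2$. Also $\bar u_a\ge h_a/c+z_a$. The function $hz/(h/c+z)$ is concave and homogeneous of degree one, and hence superadditive. With $H=\sum_ah_a$,
\[
\beta^2\sum_a\frac{\overline{d_a^2}}{\bar u_a}\le\frac12\sum_a\frac{h_az_a}{h_a/c+z_a}\le\frac{HF}{2(H/c+F)}.
\]
Put $t=H/F\le M$. From $H\le c(1-F)$ we get $F\le1/(1+t/c)$. The last bound is therefore at most $t/(2(1+t/c)^2)$. This expression increases on $[0,c]$, so it is at most $1/\gamma_M$. Lemma~\ref{lem:fisher}(c), \eqref{eq:split} and \eqref{eq:ach} now prove part 1.

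\emph{Part 2.} The upper bound follows from \eqref{eq:ach}. For the lower bound, part 1 handles the finitely many $M\le c$. For all other $M$ we use $\alpha_M^*\ge\alpha_\infty^*$ and Corollary~\ref{cor:large}. If $c<2$, then $\gamma(\ep,\beta)=\beta^2\gamma_2$, and we are done. If $c\ge2$, then $\gamma(\ep,\beta)=8\beta^2/c$. With $M_0=\lfloor c\rfloor$,
\[
\gamma_{M_0}\log M_0=\frac8c\Big(1+\frac{(c-M_0)^2}{4cM_0}\Big)\log M_0\le\frac8c\Big(1+\frac1{4M_0^2}\Big)\log M_0\le\frac8c\log(M_0+1).
\]
So, in the limit, no $M>c$ improves on $M_0$.

\emph{Part 3.} Here $c\le6$, and \eqref{eq:onebit} gives the upper bound. If $\beta\ge\tau$, then for $M\ge3$,
\[
\frac{\gamma_M\log M}{\gamma_2}\ge\frac{2\log M}M\Big(\frac{M+6}8\Big)^2\ge\frac34\log M>1 .
\]
So the limit in part 2 is $\beta^2\gamma_2=\beta^2/\tau^2$.

Let $\beta\le\tau$. For $M\le4$, use \eqref{eq:comm} and $(2/M)\log M\ge1$. For $M\ge5$, use $\alpha_M^*\ge\alpha_\infty^*$. Since $d\le u$ and $1\le u\le r$ on $K$, \eqref{eq:kant} gives $\gamma\ge1-\tau^2\ge7/16$. Finally, $\frac7{16}\log5>1$. \hfill$\square$

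\end{document}
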